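\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb N}
\newcommand{\FOeq}{\ensuremath{\mathrm{FO}[\sim]}}
\newcommand{\FOv}[1]{\ensuremath{\mathrm{FO}^{#1}[\sim]}}
\newcommand{\PS}{\textnormal{\textsc{PartSynth}}}
\newcommand{\PSp}{\textnormal{\textsc{PSpace}}}
\newcommand{\Exp}{\textnormal{\textsc{ExpTime}}}
\newcommand{\NExp}{\textnormal{\textsc{NExpTime}}}
\newcommand{\coNExp}{\textnormal{\textsc{coNExpTime}}}
\newcommand{\ESp}{\textnormal{\textsc{ExpSpace}}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathfrak G}
\newcommand{\Proc}{\mathbb P}

\begin{document}
\title{The complexity of first order synthesis for data words\\ with partitioned processes}
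\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grange and Lehaut proved that synthesis for $\FOeq$ on data words is decidable when the processes are partitioned between the players. We show that this problem is \ESp-complete, already with two variables, and \Exp-complete when each player has exactly two actions. We determine its complexity for all other fixed nonzero sizes of one or both alphabets, and compute the exact worst-case value of the threshold on Environment's processes that underlies the decidability proof.
\end{abstract}

\section{Introduction}

Church's synthesis problem~\cite{Church} asks whether a System can guarantee a specification against every behaviour of its Environment. B\"uchi and Landweber~\cite{BL} solved it for finite alphabets. When the number of processes is not known in advance, executions are better described by data words, in which each action carries the name of the process that performs it. B\'erard, Bollig, Lehaut and Sznajder~\cite{BBLS} introduced the corresponding problem for first order specifications.

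Grange and Lehaut~\cite{GL} showed that little of this problem is decidable. With only two variables, it is undecidable if the players share their processes, or if the logic has the order or the successor on positions. Their positive result concerns players who own disjoint sets of processes, and the logic $\FOeq$, which can tell whether two actions belong to the same process but not which came first. Its proof rests on an exponential threshold, beyond which additional processes never harm Environment.

We ask how far this positive result can be improved. Since $\FOeq$ can only count up to small constants, one could hope for a much smaller threshold, and for a problem no harder than satisfiability. We compute the optimal threshold, which is exponential as soon as both players have two actions, and we give matching upper and lower bounds on the complexity.

The two questions are closely related. Over a fixed alphabet, a formula sees only polynomially many bits of information about an execution, and nothing about its order. To simulate an exponentially long computation, we store its state in the sizes of large groups of identical processes. The formula cannot measure these sizes. However, the game that makes the threshold tight allows a player to \emph{prove} to its opponent that a group has at most a given size, written in binary. This is enough to keep both players honest.

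\section{Preliminaries}

\paragraph*{Data words and logic.}
We use the setting of~\cite{GL}. System and Environment have disjoint finite alphabets of actions $A_S$ and $A_E$, which we assume nonempty, and disjoint finite sets of processes $\Proc_S$ and $\Proc_E$. Let $\Sigma_S:=A_S\times\Proc_S$ and $\Sigma_E:=A_E\times\Proc_E$. A \emph{data word} is a finite or infinite word over $\Sigma_S\cup\Sigma_E$.

We view it as a structure whose elements are its positions and all the processes, including idle ones. Unary predicates $\Proc_S$ and $\Proc_E$ mark the processes, and a unary predicate for each action marks the positions carrying it. The equivalence relation $\sim$ has one class per process, made of that process and its positions. $\FOeq$ is first order logic with equality over this signature, and $\FOv q$ is its fragment with $q$ reusable variables.

\paragraph*{Synthesis.}
A \emph{strategy} $\mathcal S$ maps each finite data word to a letter of $\Sigma_S$ or to $\varepsilon$. A data word $w$ is \emph{compatible} with $\mathcal S$ if each of its letters from $\Sigma_S$ is the value of $\mathcal S$ on the preceding prefix, and $\mathcal S(w)=\varepsilon$ in case $w$ is finite. It is \emph{fair} if it has infinitely many letters from $\Sigma_S$ whenever $\mathcal S$ differs from $\varepsilon$ on infinitely many of its prefixes. The strategy is \emph{winning} for a sentence $\varphi$ if all compatible fair data words satisfy $\varphi$.

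Let $\Win(\varphi)$ be the set of pairs $(n_S,n_E)=(|\Proc_S|,|\Proc_E|)$ for which a winning strategy exists. The problem $\PS(\mathcal L)$ asks, given the alphabets and $\varphi\in\mathcal L$, whether $\Win(\varphi)\neq\emptyset$. We write $\PS_{s,e}(\mathcal L)$ for its restriction to $|A_S|=s$ and $|A_E|=e$, where $*$ in place of a number means that the alphabet is unrestricted. Hardness is under polynomial-time many-one reductions.

\paragraph*{Known results.}
B\'erard et al.~\cite{BBLS} translated synthesis for $\FOeq$ into \emph{vector games}, and proved it decidable when $n_E$ is fixed. Grange and Lehaut~\cite[Theorem~2]{GL} proved that $\PS(\FOeq)$ is decidable. Their Lemma~1 says that if System wins with $(n_S,n_E+1)$, then it wins with $(n_S,n_E)$, provided that
\[n_E\geq K(d+1)^{dB}.\]
Here $d=|A_E|$, and the specification counts actions up to $B$ and processes up to $K$. They later extended this approach to prefix first order logic~\cite{GL24}.

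No complexity bound is given in~\cite{GL}. To our knowledge, the best lower bound for $\PS(\FOeq)$ so far is the \NExp-hardness inherited from satisfiability (see~\cite[Section~4.1]{BBLS}), and the optimality of the threshold has not been studied.

\paragraph*{Contributions.}
Let $W(d,B)$ be the number of words over $d$ letters, including the empty word, in which each letter occurs at most $B$ times. Theorem~\ref{th:threshold} shows that for $K\geq2$, the least threshold valid for all specifications with parameters $d,B,K$ is exactly
\[N(d,B,K):=(K-1)\,W(d,B)+1.\]
Our complexity results are collected in Table~\ref{tab:results}. The upper bounds are Theorem~\ref{th:upper}, and the lower bounds are Theorems~\ref{th:easy} and~\ref{th:hard}.

\begin{table}[ht]
\def\arraystretch{1.25}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$|A_S|\ \backslash\ |A_E|$ & $1$ & fixed, at least $2$ & unrestricted\\
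\hline
$1$ & \PSp & \PSp & \coNExp$^\dagger$\\
fixed, at least $2$ & \PSp & \Exp & \ESp\\
unrestricted & \NExp$^\dagger$ & \ESp & \ESp$^\dagger$\\
\hline
\end{tabular}
\caption{$\PS(\FOeq)$ is complete for the indicated class. The entries marked $\dagger$ also hold for $\FOv2$.}
\label{tab:results}
\end{table}

Several ingredients come from earlier work. Hiding an extra pebble in a crowded location is the idea of~\cite[Lemma~1]{GL}; we sharpen its count and prove a converse. Games in which one player splits a pile and the other chooses a part are classical~\cite{Spencer}, and splitting also yields large cutoffs in population control~\cite{Population}. Using the victory condition to enforce a protocol follows~\cite{BBLS}, and our alarms play the role of the ko actions of~\cite{GL}. Gurvich and Vyalyi~\cite{GV} proved exponential lower bounds for subtraction games of fixed dimension, where, unlike here, both players act on a common vector by moves from a finite set.

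\section{Thresholds and upper bounds}

\subsection{Pebble games}

We use the vector games of~\cite{BBLS} over arbitrary posets, with the limit semantics of~\cite{GL24}. The two lemmas of this subsection are essentially from those papers. We include proofs because we need the exact parameters.

An \emph{arena} is a finite poset with a least node, its \emph{root}. In a \emph{pebble game} $\G$, each player has its own arena, and its pebbles start on the root. A \emph{configuration} $(C,D)$ gives the number $C(z)$ of System pebbles and the number $D(z)$ of Environment pebbles on each node $z$. A set $\F$ of configurations is declared \emph{favourable} to System, and the others are favourable to Environment.

The players alternate forever, starting with Environment. A move sends any number of the player's pebbles, possibly none, to higher nodes. The configuration is eventually constant, and the winner is the player to whom this limit is favourable. We write $\Win(\G)$ for the set of numbers of pebbles $(n_S,n_E)$ with which System has a winning strategy.

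In the \emph{strict version} of $\G$, the player to whom the current configuration is unfavourable must move to a favourable one, and loses if it cannot. This game is finite, hence determined.

\begin{lemma}\label{lem:strict}
For all numbers of pebbles, the winner of the strict version of $\G$ wins $\G$. In particular, pebble games are determined.
\end{lemma}

\begin{proof}
That player passes while the configuration is favourable. Otherwise, it regards the moves that the opponent has accumulated as one strict move, and answers according to its strategy. The configuration is favourable after each of its turns, hence in the limit.
\end{proof}

A \emph{vector game} with \emph{bound} $B$ has the arenas $\{0,\dots,B\}^{d_S}$ and $\{0,\dots,B\}^{d_E}$, ordered componentwise. It \emph{counts up to $K$} if membership in $\F$ depends only on the numbers $\min(C(z),K)$ and $\min(D(z),K)$. With this convention, a test ``exactly $n$ pebbles'' requires $K\geq n+1$.

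Let $d_S=|A_S|$ and $d_E=|A_E|$. A data word determines a configuration: each process is a pebble, placed on its vector of action counts truncated at $B$. A sentence $\varphi$ \emph{defines} the game if its models are the data words whose configuration is in $\F$.

\begin{lemma}\label{lem:logic}
If $\varphi$ defines $\G$, then $\Win(\varphi)=\Win(\G)$. For $q\geq2$, every sentence of $\FOv q$ defines a vector game with bound $q$ that counts up to $q$.
\end{lemma}

\begin{proof}
Suppose System wins the strict version. It keeps a queue of actions and always proposes the first one. When the queue is empty and the configuration is outside $\F$, it fills the queue with actions that realise its next strict move, as in Lemma~\ref{lem:strict}. This happens finitely often. In a compatible fair word, the queue therefore ends up empty, with the configuration in $\F$.

Suppose Environment wins the strict version, and let $\mathcal S$ be any strategy. We build a word $w$ as follows. If its configuration is in $\F$, append actions that realise Environment's next strict move. Otherwise append $\mathcal S(w)$, or stop if $\mathcal S(w)=\varepsilon$. Environment acts finitely often, so the result is compatible and fair, and it violates $\varphi$.

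For the second statement, take two data words whose configurations for $B=q$ agree up to $q$, and play the $q$-variable Ehrenfeucht--Fra\"iss\'e game~\cite{Libkin}. Duplicator matches each marked class with a class that has the same owner and the same truncated counts. When Spoiler chooses an element, at most $q-1$ other marks are in place. Hence a suitable unmarked class, or a suitable element of the matched class, is always available.
\end{proof}

\subsection{The exact threshold for Environment}

The following chase is used throughout the paper. Pebbles and a single \emph{pointer} move upwards, in turns, in an arena $Z$ with root $z_0$. Each node $z$ has a \emph{capacity} $\kappa(z)\in\N$, and is \emph{overloaded} if it carries more than $\kappa(z)$ pebbles. A \emph{cover} of $z$ is a minimal node strictly above $z$. Define
\[T(z):=\kappa(z)+\sum_{z'\text{ cover of }z}T(z').\]

\begin{lemma}\label{lem:chase}
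\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $Z$ contains more than $T(z_0)$ pebbles, placed anywhere, and that the pointer is on $z_0$. Then the pointer can end each of its turns on an overloaded node, even if further pebbles may enter $Z$.
\item[(b)] Suppose that there are at most $T(z_0)$ pebbles, all on $z_0$, and that the pointer is anywhere. Then the pebbles can end each of their turns with the pointer's node not overloaded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pointer stays on a node $z$ with more than $T(z)$ pebbles on or above it. Moving or adding pebbles preserves this property. Every node strictly above $z$ is on or above a cover of $z$. So if $z$ is not overloaded, some cover of $z$ has the same property. The pointer goes there, and repeats until its node is overloaded.

(b) We ensure that whenever the pointer is found on a new node $z$, this node carries at most $T(z)$ pebbles and no pebble is strictly above it. This holds initially. The answer is to leave at most $\kappa(z)$ pebbles on $z$, to send at most $T(z')$ to each cover $z'$, and to wait. If the pointer then moves to $y>z$, any cover of $z$ that is on or above $y$ equals $y$. Hence the property holds at $y$.
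\end{proof}

\begin{theorem}\label{th:threshold}
Let $d,B\geq1$, $K\geq2$ and $N:=N(d,B,K)$.
\begin{enumerate}
\item Let $\G$ be a vector game with $d_E=d$ and bound $B$ that counts up to $K$. If $n_E\geq N$ and $(n_S,n_E+1)\in\Win(\G)$, then $(n_S,n_E)\in\Win(\G)$.
\item Some such game, with $d_S=d$, satisfies $\Win(\G)=\{(1,n_E):n_E\geq N\}$. It is defined by a sentence with $\max(B,K)$ variables, of size polynomial in $d$, $B$ and $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give capacity $K-1$ to each node of $\{0,\dots,B\}^d$. By induction, $T(z)$ is $K-1$ times the number of paths that start in $z$ and follow covers, including the empty path. The paths from the root correspond to the words counted by $W(d,B)$, so $T(z_0)=N-1$.

1. Suppose that Environment wins with $(n_S,n_E)$, where $n_E\geq N$. Given one more pebble, it plays as before with the original ones, and uses the new one as a pointer that chases them. By Lemma~\ref{lem:chase}(a), the new pebble always shares its node with at least $K$ others, so it does not affect $\F$. Thus Environment wins with $(n_S,n_E+1)$, and we conclude by determinacy.

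2. Let $A_S=\{\alpha_1,\dots,\alpha_d\}$ and $A_E=\{\beta_1,\dots,\beta_d\}$. Let $\theta_{a,j}(x)$ say that the class of $x$ has at least $j$ occurrences of $a$. It needs only $\max(2,j)$ variables, since $x$ can be reused once a first occurrence is found. Consider
\[
\exists^{=1}x\,\Proc_S(x)\ \land\ \exists^{\geq K}x\,\Big[\Proc_E(x)\land\bigwedge_{i=1}^{d}\bigwedge_{j=1}^{B}\Big(\theta_{\beta_i,j}(x)\leftrightarrow\exists x\,\big(\Proc_S(x)\land\theta_{\alpha_i,j}(x)\big)\Big)\Big].
\]
With the counting quantifiers expanded, this sentence has the announced size and number of variables. It says that System has a single pebble, and that the corresponding node of Environment's arena is overloaded. For $n_S=1$, the game it defines is the chase. By Lemma~\ref{lem:chase}, System wins it exactly when $n_E>T(z_0)$.
\end{proof}

By Lemma~\ref{lem:logic}, the optimal threshold for $\FOv q$ with $q\geq2$ and $d$ Environment actions is thus $N(d,q,q)$. For $q=2$ and $d=1,2,3$, it equals $4$, $20$ and $272$, where $K(d+1)^{dB}$ gives $8$, $162$ and $8192$. For $d\geq2$ we have
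\[\frac{d^{dB}}{(3B+3)^d}\ \leq\ \frac{(dB)!}{(B!)^d}\ \leq\ W(d,B)\ \leq\ 2d^{dB}.\]
The first inequality holds because $(dB)!/(B!)^d$ is the largest of at most $\binom{dB+d}{d}$ multinomial coefficients with sum $d^{dB}$. Hence the base $d+1$ in the bound of~\cite{GL} can be lowered to $d$, up to a factor $2$, and no further. For $d=1$ the threshold is polynomial, as $W(1,B)=B+1$.

\subsection{Upper bounds}

We next bound the number of System pebbles. A cutoff for fixed $n_E$ is given by~\cite[Theorem~15]{BBLS}. We need one that is polynomial in $n_E$. In the next two lemmas, $\G$ is a vector game with bound $B$ that counts up to $K$.

\begin{lemma}\label{lem:system}
Let $r:=n_Ed_EB+1$. If $(n_S,n_E)\in\Win(\G)$ and $n_S>K(r+1)^{d_SB}$, then $(n_S-1,n_E)\in\Win(\G)$.
\end{lemma}

\begin{proof}
We use the strict version. Each move of Environment increases the sum of the coordinates of its pebbles, so System moves at most $r$ times. Let $f(z,j)$ be $K$ times the number of sequences $z\leq z_1\leq\dots\leq z_j$ in System's arena. Then $f(z,j)\geq K$, and $f(z,j)=\sum_{z'\geq z}f(z',j-1)$ for $j\geq1$. At the root,
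\[f(z_0,r)=K\binom{r+B}{B}^{d_S}\leq K(r+1)^{d_SB}.\]
Write $C-z$ for $C$ with one pebble removed from $z$. It suffices to show the following: if System can win from $(C,D)$ in at most $j$ moves and $C(z)>f(z,j)$, then it can also do so from $(C-z,D)$. We use induction on the length of the longest play from $(C,D)$.

Since $C(z)>K$, for every $D'$ we have $(C,D')\in\F$ if and only if $(C-z,D')\in\F$. If Environment is to move, it has the same moves in both configurations, and the induction hypothesis applies. Otherwise, consider System's winning move to $(C',D)$. For some $z'\geq z$, more than $f(z',j-1)$ of the pebbles of $z$ end up on $z'$. Then $(C'-z',D)$ is in $\F$, is reachable from $(C-z,D)$, and is won in at most $j-1$ moves by induction.
\end{proof}

If Environment has one action, Theorem~\ref{th:threshold} lets us consider only strict plays of polynomial length. If System has one action, this does not follow from the above bounds, and we change the game instead.

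Let $d_S=1$ and $M:=(K-1)(B+1)+1$. We describe $2M$ System pebbles by their sorted locations $p_1\leq\dots\leq p_{2M}$, none of which can decrease during a play. Let $\G'$ be the game in which such a configuration is favourable to System if it can be brought into $\F$ by adding System pebbles within $[p_M,p_{M+1}]$. At most $K(B+1)$ added pebbles are ever needed.

\begin{lemma}\label{lem:chain}
If $d_S=1$, then $(2M,n_E)\in\Win(\G')$ if and only if $(n_S,n_E)\in\Win(\G)$ for some $n_S\geq2M$.
\end{lemma}

\begin{proof}
If System wins $\G$ with $n_S\geq2M$, it wins $\G'$ by simulating its strategy and showing only the $M$ lowest and the $M$ highest locations.

Conversely, let System follow a winning strategy of $\G'$ with $2M$ of its pebbles. By Lemma~\ref{lem:chase}(a) with capacity $K-1$, it can maintain two nondecreasing locations $\ell^-$ and $\ell^+$ that carry at least $K$ of the lower $M$ pebbles and at least $K$ of the upper $M$ pebbles, respectively. In particular $\ell^-\leq p_M\leq p_{M+1}\leq\ell^+$.

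Each remaining pebble is \emph{fresh}, \emph{active} or \emph{spent}, and all are initially fresh. Fresh pebbles are kept on $\ell^-$ and spent ones on $\ell^+$, where they do not affect $\F$. In the first round, and in every round in which the configuration of $\G'$ changes, the active pebbles become spent. If that configuration is favourable to System in $\G'$, at most $K(B+1)$ fresh pebbles then become active, and are placed in $[p_M,p_{M+1}]$ so as to witness this.

All these moves go upwards. The configuration of $\G'$ changes at most $2MB+n_Ed_EB$ times, so a finite supply of fresh pebbles suffices. The limit in $\G'$ is favourable to System, hence the limit in $\G$ is in $\F$.
\end{proof}

\begin{theorem}\label{th:upper}
Each problem $\PS_{s,e}(\FOeq)$ belongs to the class given in Table~\ref{tab:results}.
\end{theorem}

\begin{proof}
Take the game $\G$ of Lemma~\ref{lem:logic}, for which $B$ and $K$ are at most linear in the input. By Theorem~\ref{th:threshold} and Lemma~\ref{lem:system}, we need only consider $n_E\leq N(d_E,B,K)$ and values of $n_S$ with polynomially many bits. We solve the strict version for these pairs.

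We store the pebbles of a player as a vector of binary numbers, and a move as a matrix that says how many pebbles go from each node to each other. These objects have polynomial size if the player's alphabet is fixed, and exponential size otherwise. To test membership in $\F$, we evaluate $\varphi$ on a data word with at most $K$ processes per node and at most $B$ occurrences of each action per process. This takes polynomial space if both alphabets are fixed, and exponential time in general. The same bounds hold for $\G'$, where a test amounts to at most $(K+1)^{B+1}$ tests of $\F$.

\begin{itemize}
\item Plays always have at most exponential length, so depth-first search uses exponential space.
\item If both alphabets are fixed, there are exponentially many configurations and moves. Backward induction takes exponential time.
\item If $e=1$, then $n_E$ is polynomial, and so is the length of plays. For fixed $s$, depth-first search uses polynomial space. For $s=*$, a strategy of System is a tree of polynomial depth, with exponential branching and labels of exponential size. It can be guessed and checked in exponential time.
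\item If $s=1$, Lemma~\ref{lem:chain} leaves us with $\G$ for $n_S<2M$ and $\G'$ for $n_S=2M$, for each of the exponentially many values of $n_E$. System moves at most $2MB$ times in these games. For fixed $e$, polynomial space suffices. For $e=*$, we certify a negative instance in nondeterministic exponential time by guessing a winning strategy tree of Environment for each game.\qedhere
\end{itemize}
\end{proof}

\section{Hardness results}

The first row and the first column of Table~\ref{tab:results} follow by short reductions from classical problems. The remaining entries need long interactions between the players. For these, we introduce an intermediate game with strict turns, and then simulate it with pebbles.

\subsection{Hardness when a player has a single action}

\begin{theorem}\label{th:easy}
$\PS_{s,e}(\FOeq)$ is \PSp-hard for all $s,e$. Moreover, $\PS_{*,1}(\FOv2)$ is \NExp-hard and $\PS_{1,*}(\FOv2)$ is \coNExp-hard.
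\end{theorem}

\begin{proof}
In a quantified Boolean formula, replace each atom $x$ by $x=u$, obtaining $\chi(u)$. On data words with at least two elements, $\exists u\exists u'(u\neq u'\land\chi(u))$ holds exactly when the formula is true, and it fails on the others. This proves the first claim.

Satisfiability of two-variable sentences $\psi$ over unary predicates $U_1,\dots,U_k$ is \NExp-hard~\cite{Furer,GKV}. If $\psi$ has a model, it has one with at most two elements for each combination of the predicates.

Give a player $P$ the actions $a_0,\dots,a_k$, and call the set of actions played on a process its \emph{support}. The set of supports of $P$'s processes is a structure, in which $U_i$ holds of the supports containing $a_i$. Let $\psi^P$ say that this structure is a nonempty model of $\psi$. It is a sentence of $\FOv2$ of polynomial size, in which equality has become a conjunction of $k+1$ equivalences. If $\psi$ is satisfiable, $P$ can enforce $\psi^P$ with any number $n\geq2^{k+1}$ of processes. Otherwise $\psi^P$ never holds. Hence $\Win(\psi^S)\neq\emptyset$ if and only if $\psi$ is satisfiable.

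Finally, let $\delta\in\FOv2$ say that Environment's processes have pairwise distinct supports. Environment can enforce $\delta$ if $n_E\leq2^{k+1}$, and $\delta$ fails otherwise. Hence $\Win(\neg\psi^E\land\neg\delta)\neq\emptyset$ if and only if $\psi$ is unsatisfiable.
\end{proof}

\subsection{Ledger games}

A \emph{ledger game} has two players, First and Second. Each of them keeps a \emph{ledger}, of one of two kinds.
\begin{itemize}
\item A \emph{counter ledger} is a pair $v=(v_0,v_1)\in\N^2$, of length $|v|:=v_0+v_1$. These are ordered componentwise.
\item A \emph{run ledger} is a finite run $\rho$ of a given Turing machine from its initial configuration, and $|\rho|$ is its number of steps. These are ordered by the prefix relation.
\end{itemize}
A \emph{position} is a pair $(v,w)$ of ledgers of First and Second. In the initial position both have length $0$. The game is given by a finite set of \emph{regular} positions. It contains the initial position, and all its members satisfy $|v|-|w|\in\{0,1\}$. Starting with First, the players take turns extending their own ledger by one unit of length, so that the position remains regular. A player who cannot do so loses.

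The \emph{leader} of an arbitrary position $(v,w)$ is First if $|v|>|w|$, and Second otherwise. During a play, the player to move is the one who is not the leader. We shall use the following immediate fact.
\begin{quote}
$(\star)$ If, in a regular position, the player to move replaces its ledger by any strictly larger one, then it becomes the leader. The result can be regular only if the length grew by exactly one.
\end{quote}

Recall that alternating polynomial space equals \Exp, and that alternating exponential time equals \ESp~\cite{CKS}.

\begin{lemma}\label{lem:exp}
Every problem in \Exp{} reduces to finding the winner of a ledger game with two counter ledgers, in which regular positions have at most exponential length and regularity is decidable in polynomial time, with counters in binary.
\end{lemma}

\begin{proof}
An alternating machine with polynomial space and a step counter gives a game of the following form. Configurations are integers in $[0,H)$, where $H=2^m$ and $m$ is polynomial. The successor relation is acyclic and decidable in polynomial time. Starting from $0$, First and Second alternately choose a successor, and a player who cannot loses.

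Let $L:=2H$. A counter ledger $u$ represents the configuration $\gamma(u):=\lfloor u_1/2\rfloor\bmod H$. The $t$-th move of either player belongs to \emph{block} $\lceil t/L\rceil$. First is \emph{active} in the odd blocks, and Second in the even ones.

Consider a non-initial position $(v,w)$ with $|v|-|w|\in\{0,1\}$. Let $u$ be the ledger of its leader, $u'$ the other ledger, and $t:=|u|$. The position is regular if $t\leq LH$ and the following hold:
\begin{itemize}
\item if the leader is not active in block $\lceil t/L\rceil$, then $u_1$ is even;
\item if the leader is active in that block and $L$ divides $t$, then $u_1$ is even and $\gamma(u)$ is a successor of $\gamma(u')$.
\end{itemize}
At the start of each block, $v_1$ and $w_1$ are even. Throughout the block, the inactive player can increment its counter $0$ but not its counter $1$, so its configuration does not change. With its $L$ moves, the active player can give its counter $1$ any residue modulo $L$. It can therefore end the block on any successor of the opponent's configuration, and must do so.

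Thus block $j$ simulates the $j$-th move of the machine game. In that game some player is stuck by move $H$, so the condition $t\leq LH$ never interferes, and both games have the same winner.
\end{proof}

For \ESp{} we use the following \emph{run game}. It is given by a number $m$ in unary, with $H:=2^m$, and a nondeterministic one-tape Turing machine whose transitions are labelled $0$ or $1$. The machine starts on cell $0$ of a blank tape, and never goes to the left of it. First has a counter ledger, and the ledgers of Second are the runs of length less than $H$. Let $k(\rho)$ be the number of steps of $\rho$ labelled $1$. A position $(v,\rho)$ is regular if $|v|<H$ and
\[|v|=|\rho|+1\qquad\text{or}\qquad\big(|v|=|\rho|\text{ and }v_1=k(\rho)\big).\]

\begin{lemma}\label{lem:expspace}
Deciding whether Second wins a run game is \ESp-hard, and so is deciding whether First wins.
\end{lemma}

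\begin{proof}
In each round, First increments some counter $i$, and Second must extend the run by a transition labelled $i$. Second wins if and only if it can do so for $H-1$ rounds.

Take an alternating exponential-time machine with binary branching, and let it begin by writing its input. Give different labels to the two transitions of each universal choice, and offer every other transition with both labels. Let accepting states loop in place under both labels, and give rejecting states no transition. If $H-1$ exceeds the running time, Second wins if and only if the input is accepted. The second claim follows since \ESp{} is closed under complement.
\end{proof}

We represent runs by the usual computation tables. A \emph{record} is a tuple $(t,i,a,\tau,h,k)$, where $1\leq t<H$, $0\leq i,h,k<H$, $a$ is a tape symbol and $\tau$ is a transition. Its \emph{index} is $(t,i)$. It states that step $t$ uses $\tau$, and that after this step cell $i$ holds $a$, the head is on cell $h$, and $k$ steps have been labelled $1$.

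Let $\rec(\rho)$ be the set of records with $t\leq|\rho|$ that are true of $\rho$. Then $\rho$ is a prefix of $\rho'$ if and only if $\rec(\rho)\subseteq\rec(\rho')$. By induction on $t$, a set of records has the form $\rec(\rho)$ if and only if it satisfies the following conditions.
\begin{enumerate}
\item[\textbf{[R1]}] Records with the same $t$ agree on $(\tau,h,k)$, and records with the same index are equal.
\item[\textbf{[R2]}] If the index $(t,i)$ occurs, so does $(t,(i+1)\bmod H)$, and so does $(t-1,i)$ when $t>1$.
\item[\textbf{[R3]}] If $(t,i,a,\tau,h,k)$ and $(t+1,i,a',\tau',h',k')$ occur, then $\tau'$ starts in the state where $\tau$ ends, its head movement is $h'-h$ and its label is $k'-k$. Moreover, $\tau'$ reads $a$ and writes $a'$ if $i=h$, and $a'=a$ otherwise. The records of step $1$ satisfy the same condition, with the initial state, a blank symbol and $h=k=0$ in place of the earlier record.
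\end{enumerate}

\subsection{Simulating a ledger game with pebbles}

Fix a game from Lemma~\ref{lem:exp} or a run game, and assign the roles First and Second to System and Environment in either way. Let $b$ be a polynomially bounded number such that all ledgers in regular positions have length less than $2^b$.

We build a pebble game in which each player must respect some \emph{rules}. These are conditions on the placement of its own pebbles. In the next subsection we move them into the victory condition.

\paragraph*{Towers and ladders.}
A \emph{tower} is a poset divided into levels, in which $z<z'$ exactly when $z$ is on a lower level than $z'$. Each arena consists of a root below a disjoint union of towers. A pebble that enters a tower can therefore never leave it. A \emph{flag} is a tower with one node, and is \emph{raised} once it carries a pebble.

A \emph{ladder} of height $c$ is a tower with levels $0,\dots,c-1$. It has one node on level $0$, its \emph{foot}, and two nodes on every other level. For each ladder of a player, the opponent has one flag per node other than the foot, with the rule that at most one flag per level is raised. The \emph{pointer} of the ladder is the highest node whose flag is raised, or the foot if there is none. The opponent can thus move this pointer upwards at will, and in no other way.

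For $u<2^c$, give each node on level $j$ the bit of weight $2^j$ in $u$ as its capacity. Then
\[T(\mathrm{foot})=u.\]
The ladder \emph{certifies} $u$ if the node of its pointer is not overloaded for these capacities. Lemma~\ref{lem:chase} says that a player with at most $u$ pebbles, all on the foot, can make the ladder certify $u$ in the limit. If the ladder holds more than $u$ pebbles and the pointer is still on the foot, the opponent can prevent this.

For example, $u=5$ gives the capacities $1,0,1$. A player with five pebbles leaves one on the foot, and puts two on each node of level $1$. If the pointer moves to one of these nodes, the player spreads its two pebbles over level $2$. With six pebbles, either two stay on the foot, or the pointer finds a node of level $1$ with three pebbles on or above it, and then an overloaded node.

\paragraph*{The arenas.}
Besides the pointer flags, each player has a flag called its \emph{alarm}. Further towers determine its \emph{ledger}, its \emph{signal} and its \emph{declaration}.
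\begin{itemize}
\item A player with a counter ledger has two towers $Y_0$ and $Y_1$. The lowest level of $Y_i$ consists of two \emph{gates} $g_{i,0}$ and $g_{i,1}$, and the rest of $Y_i$ is a ladder of height $b$. Counter $i$ of the ledger is the number of pebbles in $Y_i$.

The signal is $0$ if both towers are empty. It is $p$ if the four gates carry exactly one pebble in total, and this pebble is on $g_{0,p}$ or $g_{1,p}$. Otherwise it is undefined.

The player also has $2b$ pairs of flags, with the rule that either none of them is raised, or exactly one in each pair. In the latter case they spell out a pair $u\in[0,2^b)^2$, the declaration, which cannot change afterwards. The declaration is \emph{valid} if the gates are empty and the ladder of $Y_i$ certifies $u_i$ for $i=0,1$.

\item A player with a run ledger has one flag per record, with the rule that the raised ones form a set $\rec(\rho)$. Its ledger is $\rho$ and its signal is $|\rho|\bmod2$. Its declaration is $\rho$, and is always valid.
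\end{itemize}
Ledgers never decrease. Moreover:
\begin{quote}
$(\star\star)$ If a player's signal is $p$ at some time and $1-p$ later, then its ledger has strictly increased in between.
\end{quote}
This is clear for run ledgers. For counter ledgers, the towers cannot both be empty at the later time, as they would have been empty before. So some gate $g_{i,1-p}$ that was empty has received a pebble, which can only come from the root.

Finally, the synthesis problem lets System choose $n_E$, and we must stop it from starving Environment of pebbles. Let $c$ be least such that $2^c$ is at least $2^b$ plus the number of Environment's flags. It is polynomially bounded. Environment gets one more ladder, of height $c$, whose pointer flags belong to System. Environment \emph{escapes} if all its pebbles are in this ladder and the ladder certifies $2^c-1$.

\paragraph*{The victory condition.}
In each configuration, the \emph{verdict} goes to one of the players.
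\begin{enumerate}
\item[\textbf{[V1]}] Suppose no alarm is raised. If exactly one signal is defined, its owner gets the verdict. If both are, First gets it if they differ, and Second if they are equal.
\item[\textbf{[V2]}] Suppose some alarm is raised. If exactly one player has a valid declaration, it gets the verdict. If both do, consider the position formed by the two declarations. If it is not regular, the verdict goes against its leader. If it is regular and only one alarm is raised, the verdict goes against the owner of that alarm.
\end{enumerate}
In all remaining cases the verdict goes to Environment. A configuration is favourable to System if System gets the verdict and Environment does not escape.

\begin{lemma}\label{lem:honest}
Suppose that player $P$ wins the ledger game, and has at least $2^b$ pebbles more than it has flags. Then $P$ can get the verdict in the limit, whatever the number of pebbles of its opponent $O$, without using the escape ladder or its pointer flags.
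\end{lemma}

\begin{proof}
In this proof, we write positions with the ledger of $P$ first. Player $P$ maintains a position $(x_P,x_O)$ reached by its winning strategy, with $O$ to move, such that:
\begin{itemize}
\item $P$ has ledger $x_P$ and signal $|x_P|\bmod2$, and all the pebbles in its ladders are on their feet;
\item at some time so far, $O$ had ledger $x_O$ and signal $|x_O|\bmod2$.
\end{itemize}
If $P$ is First, it establishes this by making its opening move. To extend a run ledger, $P$ raises the flags of the new records. To increment counter $i$, it moves its gate pebble, if any, to the foot above it, and brings a pebble from the root to $g_{i,p}$, where $p$ is the parity of the new length.

At each later turn of $P$, let $y\geq x_O$ be the current ledger of $O$. The first case that applies determines the move.
\begin{enumerate}
\item If the alarm of $O$ is raised, $P$ starts the \emph{trial} described below, without raising its own alarm.
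\item If the signal of $O$ is undefined or equal to $|x_O|\bmod2$, then $P$ passes.
\item Now $y>x_O$ by $(\star\star)$. If $(x_P,y)$ is regular, then by $(\star)$ it results from a move of $O$ in the ledger game, and the signal of $O$ is $|y|\bmod2$. Player $P$ answers according to its winning strategy, which restores the invariant.
\item Otherwise $y>x_O$ and $(x_P,y)$ is not regular. Then $P$ raises its alarm and starts the trial.
\end{enumerate}

Suppose the trial never starts. The ledger game is finite, so case 2 applies from some time on. In the limit no alarm is raised. Either the signal of $O$ is undefined, or the two signals are the parities of $|x_P|$ and $|x_O|$. Since $P$ is the leader of the regular position $(x_P,x_O)$, it gets the verdict by [V1] in both cases.

During the trial, $P$ changes neither its ledger nor its alarm. If it has a counter ledger, it moves its gate pebble, if any, to the foot above it, declares $x_P$, and follows Lemma~\ref{lem:chase}(b) in both ladders. In the limit, $P$ thus has the valid declaration $x_P$.

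If $O$ has a counter ledger, $P$ also waits until $O$ has declared some $u$ and the ladder of some tower $Y_i$ of $O$ holds more than $u_i$ pebbles. If this happens, $P$ moves the pointer of that ladder, which is still on the foot, according to Lemma~\ref{lem:chase}(a). The declaration of $O$ is then invalid in the limit. Since validity also requires empty gates, a declaration $u$ of $O$ that is valid in the limit is at least the final ledger of $O$. The same is trivially true for a run ledger.

If $O$ has no valid declaration in the limit, $P$ gets the verdict by [V2]. Otherwise, its declaration $u$ satisfies $u\geq y\geq x_O$, where $y$ was its ledger when the trial started.
\begin{itemize}
\item Suppose the trial started in case 1. If $(x_P,u)$ is regular, the verdict goes against $O$, who alone raised an alarm. If not, then $u>x_O$, so $O$ is the leader by $(\star)$, and the verdict again goes against $O$.
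\item Suppose it started in case 4. Either $u=y$ or $|u|\geq|x_O|+2$. In both cases $(x_P,u)$ is not regular and its leader is $O$, so the verdict goes against $O$.
\end{itemize}
This strategy respects the rules. It puts fewer than $2^b$ pebbles in $Y_0\cup Y_1$, and at most one on each flag.
\end{proof}

\begin{lemma}\label{lem:simulation}
If System wins the ledger game, it wins the pebble game for some $(n_S,n_E)$. If Environment wins the ledger game, it wins the pebble game for all $(n_S,n_E)$.
\end{lemma}

\begin{proof}
In the first case, take $n_E=2^c$ and $n_S$ as required by Lemma~\ref{lem:honest}, whose strategy System follows. If at some time all the pebbles of Environment are in the escape ladder, System also chases them by Lemma~\ref{lem:chase}(a). In the limit, System gets the verdict and Environment does not escape.

In the second case, Environment uses Lemma~\ref{lem:honest} if $n_E\geq2^c$. If $n_E<2^c$, it moves all its pebbles to the foot of the escape ladder, and escapes by Lemma~\ref{lem:chase}(b).
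\end{proof}

\subsection{Hardness when both players have at least two actions}

It remains to express the above game by a short sentence.

\begin{theorem}\label{th:hard}
\leavevmode
\begin{enumerate}
\item $\PS_{s,e}(\FOeq)$ is \Exp-hard for all fixed $s,e\geq2$.
\item $\PS_{s,*}(\FOeq)$ and $\PS_{*,e}(\FOeq)$ are \ESp-hard for all fixed $s,e\geq2$.
\item $\PS(\FOv2)$ is \ESp-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
An \emph{embedding} of an arena is a map $\iota$ to some $\N^d$ that sends the root to $0$, and such that $z\leq z'$ if and only if $\iota(z)\leq\iota(z')$. We use two standard embeddings.

The \emph{planar embedding} has $d=2$. We use it for players with a counter ledger, whose arenas have polynomial size. Number the nodes other than the root $1,2,\dots$, tower by tower, each tower from the bottom up, and each level from left to right. Number them a second time, reversing the order of the towers and the order within each level. Two nodes come in the same order in both numberings exactly when they lie on different levels of one tower. The pair of numbers therefore gives an embedding, with polynomially bounded coordinates. For a larger fixed alphabet, we pad it with zeros.

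The \emph{Boolean embedding} takes values in $\{0,1\}^d$ with $d$ polynomial, and applies to either kind of player. There is one action for each node other than the root and the record flags. Such a node $z$ is sent to the indicator vector of the non-root nodes $z'\leq z$. Records are written as bit strings of a common length, field by field, with numbers in binary. For each place $j$ in these strings there are two more actions, $(j,0)$ and $(j,1)$. The flag of a record is sent to the indicator vector of the actions that spell it.

\medskip\noindent\emph{Removing the rules.}
Choose an embedding for each player, and a bound $B$ larger than all the coordinates used. Call the placement of a player's pebbles in $\{0,\dots,B\}^d$ \emph{proper} if they all lie in the image of the embedding and respect the rules. Let $\G$ be the vector game in which a configuration is favourable to System if
\begin{itemize}
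\item System's placement is proper, and
\item Environment's placement is not proper, or the configuration is favourable to System in the game of the previous subsection.
\end{itemize}
A player with a winning strategy in that game also wins $\G$. It follows the strategy, pretending that the opponent has stayed in its last proper placement. Two successive proper placements are related by a move in the arena, because $\iota$ is an embedding. In the limit, either the opponent alone is improper, or the configuration is the limit of the simulated play.

By Lemma~\ref{lem:simulation}, $\Win(\G)\neq\emptyset$ if and only if System wins the ledger game. By Lemma~\ref{lem:logic}, we only have to construct a sentence that defines $\G$ in polynomial time.

\medskip\noindent\emph{The sentence.}
For each node $z$ other than a record flag, a formula of polynomial size says that $x$ is a process of the relevant player whose action counts are exactly $\iota(z)$. It yields the sentences ``$z$ carries at least one pebble'' and ``$z$ carries at least two pebbles''. For the Boolean embedding they lie in $\FOv2$, since no action is counted beyond two.

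All capacities are $0$ or $1$. Hence Boolean combinations of these sentences, of polynomial size, describe the alarms, the pointers and their rules, and, for a counter ledger, the signal, the declaration, its rule and its validity. One universal quantifier more expresses that all pebbles of Environment are in the escape ladder.

Bit $j$ of the record of a process $x$ is read by the formula saying that the class of $x$ contains the action $(j,1)$. This is a formula of $\FOv2$ with one free variable. Conditions that involve a constant number of additions and comparisons of binary numbers have Boolean formulas of polynomial size. We can therefore say in $\FOv2$ that $x$ lies on a record flag, and we can express [R1]--[R3], which mention at most two records at a time. For either embedding, we can now also say that all pebbles lie in its image. The bits of $|\rho|$ and $k(\rho)$ are those of the fields $t$ and $k$ of a raised record with maximal $t$, or $0$ if there is none. They too are given by sentences of $\FOv2$.

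What is left is to say, in [V2], whether the declared position is regular and who leads it. For a run game, this takes a constant number of additions and comparisons on the bits just described, and no further variable.

For a game of Lemma~\ref{lem:exp}, both properties are computed from the declared bits by circuits of polynomial size. We quantify existentially one variable $x$ for each circuit gate, read it as true when $\Proc_S(x)\lor\Proc_E(x)$ holds, and state that these values are consistent and give the required output. Both truth values are available, because a data word in which an alarm is raised has a process and a position.

\medskip\noindent\emph{The three claims.}
For the first, take the games of Lemma~\ref{lem:exp} and the planar embedding for both players. For the second, take a run game and let the player with the fixed alphabet be First. Use the planar embedding for First and the Boolean embedding for Second. Lemma~\ref{lem:expspace} covers both assignments of roles. For the third, take a run game and the Boolean embedding for both players. The sentence then lies in $\FOv2$.
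\end{proof}

\section{Conclusion}

The threshold of Grange and Lehaut can be lowered to $(K-1)W(d,B)+1$ and no further, and the problem they proved decidable is \ESp-complete. It stays \Exp-hard with two actions per player, although the specification then sees only polynomially many bits of an execution.

Our hardness proofs for two-action alphabets use an unbounded number of variables, and we have not classified $\FOv2$ when exactly one alphabet has a fixed size of at least two. It would also be natural to look for the exact thresholds of prefix first order logic~\cite{GL24}, since Lemma~\ref{lem:chase} holds in every arena.

\begin{thebibliography}{99}

\bibitem{BBLS}
B.~B\'erard, B.~Bollig, M.~Lehaut, N.~Sznajder.
Parameterized synthesis for fragments of first-order logic over data words.
In \emph{FoSSaCS 2020}, pp.~97--118. Numbering follows arXiv:1910.14294.

\bibitem{Population}
N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, A.~A.~Godbole.
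Controlling a population.
\emph{Logical Methods in Computer Science} 15(3), 2019.

\bibitem{BL}
J.~R.~B\"uchi, L.~H.~Landweber.
Solving sequential conditions by finite-state strategies.
\emph{Transactions of the AMS} 138, 295--311, 1969.

\bibitem{CKS}
A.~K.~Chandra, D.~C.~Kozen, L.~J.~Stockmeyer.
Alternation.
\emph{Journal of the ACM} 28(1), 114--133, 1981.

\bibitem{Church}
A.~Church.
Applications of recursive arithmetic to the problem of circuit synthesis.
In \emph{Summaries of the Summer Institute of Symbolic Logic}, 1957.

\bibitem{Furer}
M.~F\"urer.
The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems).
In \emph{Logic and Machines: Decision Problems and Complexity}, LNCS 171, pp.~312--319, 1984.

\bibitem{GKV}
E.~Gr\"adel, P.~G.~Kolaitis, M.~Y.~Vardi.
On the decision problem for two-variable first-order logic.
\emph{Bulletin of Symbolic Logic} 3(1), 53--69, 1997.

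\bibitem{GL}
J.~Grange, M.~Lehaut.
First order synthesis for data words revisited.
arXiv:2307.04499, 2023.

\bibitem{GL24}
J.~Grange, M.~Lehaut.
Synthesis for prefix first-order logic on data words.
In \emph{FORTE 2024}, LNCS 14678, pp.~82--98. arXiv:2404.14517.

\bibitem{GV}
V.~Gurvich, M.~Vyalyi.
Computational hardness of multidimensional subtraction games.
arXiv:2001.03962, 2020.

\bibitem{Libkin}
L.~Libkin.
\emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{Spencer}
J.~Spencer.
Randomization, derandomization and antirandomization: three games.
\emph{Theoretical Computer Science} 131(2), 415--429, 1994.

\end{thebibliography}

\end{document}
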